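# Stable Blind Sampling of Multiband Signals at the Minimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A real signal with $N$ pairs of bands of width $B$, at unknown locations, is determined by $4NB$ samples per second. The standard stability guarantee for a bank of mixers and lowpass filters requires a higher rate, which grows logarithmically with the Nyquist rate. We prove that no excess rate is needed. For every Nyquist rate there is a bank of $\pm1$ mixers that samples at exactly $4NB$ and whose condition number is bounded in terms of $N$ alone. The carriers are arbitrary real numbers. When they are known to the decoder, half of the channels suffice. The construction uses very many channels, so we also study a fixed number $m$ of them. For carriers on a raster of $J$ slots, the best condition number at the minimal rate grows as $J^{\Theta_N(1/m)}$.

## 1. Introduction

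A wideband receiver often sees a few narrow transmissions whose carriers it does not know. Suppose that there are $N$ real transmissions of width $B$. With known carriers, the lowest sampling rate is the Landau rate $2NB$ [4]. With unknown carriers it is $4NB$ [2]. Neither number involves the Nyquist rate $f_{\rm NYQ}$.

Mishali, Eldar and Tropp [1] proposed a front end that mixes the input with periodic sign waveforms, filters it, and samples slowly. It was developed further as the modulated wideband converter [3]. The analysis in [1] gives uniqueness at rate $4NB$, and stability at a rate of order $NB\log(f_{\rm NYQ}/NB)$. That paper concludes that stability generally costs more than uniqueness, and it leaves open the best compromise between rate, blindness and hardware.

Subsequent work has approached the minimal rate in several ways. On long time windows, a constant multiple of the Landau rate suffices [5], and twice the Landau rate is the asymptotic threshold for general linear measurements [6]. Universal sampling sets exist at every density strictly above the Landau rate, with constants that depend on the spectrum [7]. The critical density is attained in [8] by a set designed for the given spectrum. The converter of [9] lowers the rate by tuning some channels to estimated carriers. These results do not provide one fixed sampler at the minimal rate whose conditioning stays bounded as $f_{\rm NYQ}$ grows.

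In this paper we construct such a sampler within the architecture of [1]. Its waveforms alternate at a constant multiple of the Nyquist rate, and its gain has the largest possible order in $B/f_{\rm NYQ}$. All constants depend only on $N$. The difficulty specific to analog signals is that a band may cross the boundaries of any fixed partition of the spectrum. At the minimal rate there are no spare samples with which to round it outward.

Section 2 states the problem and the tools that we use. Section 3 constructs the system and proves the main result, Theorem 1. Section 4 quantifies the role of the number of channels.

## 2. Formulation and Background

### 2.1 Design Goals for Stable Sampling

Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $X(f)$ be the Fourier transform of $x(t)$. Let $\mathcal X_k$ be the set of complex finite-energy signals that are bandlimited to $[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$ and whose spectrum is covered by $k$ intervals of length $B$. The model $\mathcal M$ of [1] consists of the real signals in $\mathcal X_{2N}$. The difference of two such signals lies in $\mathcal X_{4N}$.

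A *converter* has $m$ channels. Channel $i$ multiplies $x(t)$ by a bounded real $T$-periodic function $p_i(t)=\sum_n c_{in}\mathrm e(nt/T)$. It then applies an ideal lowpass filter with passband $\mathcal F_0=[-1/2T,1/2T]$ and takes samples $a_i[l]$ at rate $1/T$. The total rate is $m/T$. A *sign waveform* is constant, with value $\pm1$, on each of $M$ equal parts of its period.

Let $\mathcal Sx$ denote the samples, with $\|\mathcal Sx\|^2=T\sum_{i,l}|a_i[l]|^2$, and put $\mathbf c_n=(c_{in})_{i\le m}$. As in [1], mixing produces shifted copies of the spectrum, so Parseval's identity gives

$$
\|\mathcal Sx\|^2=\int_{\mathcal F_0}\Big\|\sum_n\mathbf c_nX(f-n/T)\Big\|^2df,
\qquad
\|x\|^2=\int_{\mathcal F_0}\sum_n|X(f-n/T)|^2df. \tag{1}
$$

The *condition number* $\kappa$ on a model is the ratio of the supremum to the infimum of $\|\mathcal Sx\|/\|x\|$, taken over nonzero differences of signals in the model. We seek a converter with three properties:

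1. its total rate is exactly $4NB$;
2. it uses sign waveforms that do not depend on the carriers; and
3. its condition number on $\mathcal M$ is bounded independently of $f_{\rm NYQ}/B$.

We say that a matrix $A$ *has bounds* $[\alpha,\beta]$ if $\alpha\|y\|\le\|Ay\|\le\beta\|y\|$ for all $y$. Deleting columns preserves bounds. The symbols $C$ and $C_K$ denote positive constants that are absolute or depend only on $K$, respectively.

### 2.2 Limitations of Random Mixing

Suppose that $BT$ is an integer and $x\in\mathcal X_k$. For almost every $f$, the indices that contribute to (1) lie in $k$ intervals of at most $BT$ consecutive integers. At rate $kB$ there are $kBT$ channels. The submatrices that must be well conditioned are therefore square.

If $m$ stays bounded, a packing argument forces $\kappa$ to grow as a power of $f_{\rm NYQ}/B$; see Section 4. We can increase $m$ and $T$ together without changing the rate. However, a large square Gaussian matrix typically has condition number of order $m$ [10]. Our submatrices will instead split into pieces of bounded size, drawn from a finite list that does not depend on $f_{\rm NYQ}$.

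### 2.3 Two Tools

The first tool combines the description of the null cone of matrix tuples [11] with Theorem 1.8 of Derksen and Makam [12].

**Fact A.** *Let $A_1,\dots,A_s$ be complex $n\times n$ matrices such that $\dim\sum_iA_iU\ge\dim U$ for every subspace $U$. For every $D\ge n$, there are $D\times D$ matrices $Z_i$ such that $\sum_iZ_i\otimes A_i$ is invertible.*

The second consists of the van der Corput and Kusmin–Landau estimates [13, Ch. 2].

**Fact B.** *Let $\phi$ be a real quadratic with $0<|\phi''|=\lambda\le1$. The sum of $\mathrm e(\phi(a))$ over the integers of an interval of length at most $Q$ has modulus at most $C(Q\lambda^{1/2}+\lambda^{-1/2})$. If $\phi'$ stays at distance at least $\delta>0$ from $\mathbb Z$ on the interval, the modulus is at most $C/\delta$.*

## 3. Stable Sampling

### 3.1 Description

Fix an integer $K\ge1$. Blind recovery will use $K=4N$. We design the Fourier coefficients first and convert them to signs at the end.

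Choose a prime $r>16K^6$ and an odd integer $D\ge Kr^K$, and set $\zeta=\mathrm e(1/r)$. For an integer $P$ specified later, let $d=Dr^P$. Every integer $w$ with $|w|\le(d-1)/2$ has a unique expansion

$$
w=w_0+D\sum_{i=1}^Pw_ir^{i-1},\qquad |w_0|\le\frac{D-1}2,\quad |w_i|\le\frac{r-1}2 .
$$

The digits identify $\mathbb C^d$, with basis $(\mathbf e_w)$, with $\mathbb C^D\otimes(\mathbb C^r)^{\otimes P}$. Negating $w$ negates every digit.

Let $u_i$ be the unitary on $(\mathbb C^r)^{\otimes P}$ that increases $w_i$ by one modulo $r$ and multiplies by $\zeta^{w_1+\dots+w_{i-1}}$. Then

$$
u_i^r=I,\qquad u_ju_i=\zeta u_iu_j\quad(i<j). \tag{2}
$$

Given $KD\times D$ matrices $Z_0,\dots,Z_{r-1}$, define the $Kd\times d$ *blocks*

$$
V_i=\sum_{g=0}^{r-1}Z_g\otimes u_i^g,\qquad 1\le i\le P. \tag{3}
$$

Their rows form $K$ *banks*, each indexed by $w$. Every entry of $V_i$ is zero or is an entry of some $Z_g$ times a power of $\zeta$. Column $w$ is supported on rows whose digits agree with those of $w$, except possibly in positions $0$ and $i$.

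The relations (2) are those of a generalized Clifford algebra [14]. Ordinary Clifford matrices are the classical source of arbitrarily many half-dimensional subspaces at fixed pairwise angles [15], [16]. Assigning a digit to each block is familiar from storage codes [17].

Lemma 1 below chooses the $Z_g$. Lemma 2 combines the blocks so that bands may occupy arbitrary positions. Lemma 3 controls the peak amplitude of the waveforms, which permits rounding to signs.

### 3.2 Analysis

We verify the hypothesis of Fact A through a spectral gap, an idea related to the operator scaling criterion of [18].

**Lemma 1.** *There are matrices $Z_g$, depending only on $K$, with the following property. For every $P$, every $k\le K$ and all distinct $i_1,\dots,i_k$, the first $k$ banks of $[V_{i_1}\ \cdots\ V_{i_k}]$ form an invertible matrix.*

**Proof.** Any $k$ of the unitaries, taken in increasing order, again satisfy (2). They represent a finite group of order at most $r^{k+1}$. Hence they split orthogonally into irreducible tuples from a finite list that depends only on $k$ and $r$. The matrix in the lemma splits accordingly.

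It suffices to show, for each irreducible tuple, that the determinant is a nonzero polynomial in the entries of the $Z_g$. We can then choose a point at which none of these finitely many polynomials vanishes.

Fix an irreducible tuple $u_1,\dots,u_k$ on a space $\mathcal H$. Its dimension is at most $r^k$. Put $R_g=[u_1^g\ \cdots\ u_k^g]:\mathcal H^k\to\mathcal H$. We apply Fact A to the square matrices that contain some $R_g$ in one of their $k$ block rows and vanish elsewhere. We must rule out a subspace $U\subset\mathcal H^k$ for which

$$
k\dim W<\dim U,\qquad W=\sum_gR_gU. \tag{4}
$$

Let $\epsilon=r^{-1/2}$. Suppose that two unitaries satisfy $a^r=b^r=I$ and $ab=\zeta^tba$, with $t\not\equiv0\pmod r$. If $E$ and $F$ project onto eigenspaces of $a$ and $b$, then $Eb^gE=0$ for $0<g<r$. Thus $EFE=E/r$, and

$$
\|EF\|\le\epsilon. \tag{5}
$$

Equip matrices with the normalized trace $\tau$ and the norm $\|Y\|_2^2=\tau(Y^*Y)$. The maps $L_{ij}Y=u_i^{-1}Yu_j$ are unitary, and $\Pi_{ij}=r^{-1}\sum_gL_{ij}^g$ projects onto the fixed space of $L_{ij}$. By (2),

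$$
L_{ij}L_{i'j'}=\zeta^{\operatorname{sgn}(j'-j)-\operatorname{sgn}(i'-i)}L_{i'j'}L_{ij}.
$$

Order the pairs by $(i,j)\prec(i',j')$ if $i<i'$ and $j<j'$. For distinct incomparable pairs the exponent is $\pm1$ or $\pm2$, so (5) gives $\|\Pi_{ij}\Pi_{i'j'}\|\le\epsilon$. An antichain contains at most one pair for each value of $i-j$. The sum of its projections therefore has norm at most $1+2k\epsilon$, by the row-sum bound for their block Gram matrix.

Now let $\tau(Y)=0$. The projections $\Pi_{11},\dots,\Pi_{kk}$ commute, and their common range consists of the scalars, by Schur's lemma. Decomposing into joint eigenspaces gives $\sum_t\|\Pi_{tt}Y\|_2^2\le(k-1)\|Y\|_2^2$. Choose $t$ with $\|\Pi_{tt}Y\|_2^2\le(1-1/k)\|Y\|_2^2$.

The diagonal is the only chain of length $k$. After $(t,t)$ is removed, the remaining pairs split into at most $k-1$ antichains, according to the length of the longest chain ending at each pair. Consequently,

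$$
\frac1k\sum_{i,j}\|\Pi_{ij}Y\|_2^2\le\lambda^2\|Y\|_2^2,\qquad
\lambda^2=1-k^{-2}+2k\epsilon<(1-k\epsilon)^2. \tag{6}
$$

The last inequality follows from $4k^3\epsilon<1$.

Define $\Psi(Y)=r^{-1}\sum_gR_g^*YR_g$, the block matrix with entries $\Pi_{ij}Y$. This map preserves the normalized trace, and the left side of (6) is $\|\Psi(Y)\|_2^2$. The diagonal blocks of $\Psi(I)$ equal $I$. Its other blocks are $\sum_aE_{i,a}E_{j,a}$, where $E_{i,a}$ projects onto the $\zeta^a$-eigenspace of $u_i$. The terms of this sum have orthogonal ranges and orthogonal row spaces, so (5) bounds its norm by $\epsilon$. Hence $\Psi(I)\ge(1-k\epsilon)I$.

Suppose that (4) holds. Let $E$ and $F$ project onto $U$ and $W^\perp$, and put $\mu=\tau(E)$ and $\nu=\tau(F)$. Then $\mu+\nu>1$ and $\Psi(F)E=0$. By (6) and Cauchy–Schwarz,

$$
\begin{aligned}
0&=\nu\,\tau\big(E\Psi(I)\big)+\tau\big((E-\mu I)\Psi(F-\nu I)\big)\\
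&\ge(1-k\epsilon)\mu\nu-\lambda\sqrt{\mu(1-\mu)\nu(1-\nu)}\\
&\ge(1-k\epsilon-\lambda)\mu\nu>0 .
\end{aligned}
$$

This contradiction proves the lemma. ∎

Lemma 1 concerns whole blocks. If we placed these blocks side by side along the frequency axis, a band would select the end of one and the beginning of the next. The lemma says nothing about such selections, and their number grows with $f_{\rm NYQ}$.

Let $J\ge K$ and $\Lambda=\{jd+w:\ |j|\le J,\ |w|\le(d-1)/2\}$. We call $j$ the *cell* and $w$ the *residue* of the index $jd+w$. A *run* is a set of at most $d$ consecutive indices, and it is *full* if it has exactly $d$. The next proof superposes $K+1$ staggered partitions of the cells, one of which cuts none of the runs. The same pigeonhole step appears in the shifting method of [19].

**Lemma 2 (Arbitrary positions).** *There are $0<\alpha\le\beta$, depending only on $K$, with the following property. For every $J\ge K$ there are $P\le2J+3K$ and vectors $\mathbf v_\ell\in\mathbb C^{Kd}$, $\ell\in\Lambda$, such that:*

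1. *$\mathbf v_{-\ell}=\overline{\mathbf v_\ell}$;*
2. *if $\Sigma\subset\Lambda$ is a union of $k\le K$ runs, the first $k$ banks of $[\mathbf v_\ell]_{\ell\in\Sigma}$ have bounds $[\alpha,\beta]$;*
3. *in each row, the entries belonging to any one cell have absolute sum at most $C_K$.*

**Proof.** It suffices to treat $k$ disjoint full runs. Indeed, cover $\Sigma$ greedily from the left by disjoint full runs, and append more until there are $k$. If they extend beyond $\Lambda$, push the last ones to the left until they fit. The displaced runs then fill an interval ending at $\max\Lambda$, so $\Sigma$ is still covered.

For each shift $s\in\{0,\dots,K\}$, write

$$
j-s=(K+1)q_s(j)+b_s(j),\qquad 1\le b_s(j)\le K+1 .
$$

Cells with the same $q_s(j)$ form an *$s$-segment*. To each value $q$ that occurs, assign $K$ blocks from (3), denoted $V_{q,0},\dots,V_{q,K-1}$, with no block assigned twice. This uses $P\le2J+3K$ blocks. For $\ell=jd+w$ and indeterminates $z=(z_{s\rho})$ and $z'=(z'_{s\rho})$, define

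$$
\mathbf y_\ell(z)=\sum_{s=0}^K\sum_{\rho=0}^{K-1}z_{s\rho}\,b_s(j)^\rho\,V_{q_s(j),\rho}\,\mathbf e_w,
\qquad
\mathbf v_\ell(z,z')=\mathbf y_\ell(z)+\overline{\mathbf y}_{-\ell}(z').
$$

The bar conjugates the coefficients only. Property 1 holds whenever $z'=\bar z$. Let $A_\Sigma(z,z')$ be the $kd\times kd$ matrix in property 2.

*The determinant of $A_\Sigma$ is a nonzero polynomial.* A run meets at most two adjacent cells, and two adjacent cells lie in different $s$-segments for exactly one $s$. Since $k<K+1$, there is an $s$ for which every run lies within one $s$-segment. Set $z_{s\rho}=\eta^\rho$ for this $s$, and set all other variables to zero.

Suppose that segment $q$ contains $k_q$ runs. Each residue $w$ occurs there in exactly $k_q$ cells, which have distinct values $b$ of $b_s$. The corresponding columns are

$$
\sum_{\rho<K}(\eta b)^\rho\,V_{q,\rho}\mathbf e_w .
$$

Multiply them on the right by the inverse of the Vandermonde matrix $\big((\eta b)^\rho\big)_{\rho<k_q,\,b}$. They become $V_{q,\rho}\mathbf e_w+O(\eta)$, for $0\le\rho<k_q$. Do this for all $q$ and $w$. As $\eta\to0$, the resulting matrix tends, up to column order, to the first $k$ banks of $\sum_qk_q=k$ distinct whole blocks. That limit is invertible by Lemma 1. Hence $\det A_\Sigma\ne0$ for small $\eta\ne0$.

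*The matrix $A_\Sigma$ splits into pieces from a finite list.* The sets $\Sigma$ and $-\Sigma$ meet at most $4K$ cells. For each cell, $q_s(j)$ takes at most two values as $s$ varies. Thus $A_\Sigma$ involves at most $8K^2$ blocks. Call their digit positions, together with position $0$, *active*.

Declare two residues equivalent if their strings of inactive digits are equal or opposite. Each class has at most $2Dr^{8K^2}$ members. A column with residue $w$ is supported on rows with equivalent residues. Moreover, each residue labels exactly $k$ rows and $k$ columns. After permutations, $A_\Sigma$ is therefore block diagonal, with square pieces of order at most $2KDr^{8K^2}$.

Each entry is a linear form in $(z,z')$ whose coefficients belong to a finite set depending only on $K$. Consequently, only finitely many pieces occur as $J$, $k$ and $\Sigma$ vary. Each has a nonzero determinant polynomial, by the previous step.

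A nonzero polynomial in $(z,z')$ cannot vanish at every point $(z,\bar z)$. Choose $z$ so that the product of these finitely many determinants is nonzero at $(z,\bar z)$. Let $\alpha$ and $\beta$ be the extreme singular values of the pieces at that point. They depend only on $K$, which proves property 2.

Each cell is contained in a union of $K$ disjoint full runs. The decomposition then shows that a row has at most $2Dr^{8K^2}$ nonzero entries in that cell, each bounded in terms of $K$. This proves property 3. ∎

We now spread the waveforms in time using quadratic phases, a standard way to lower peak amplitude [20]. Set

$$
H=J+1,\qquad Q=2H^2+1,\qquad T=dQ/B,\qquad m=KdQ. \tag{7}
$$

For $|a|\le H^2$, let $\mathbf f_a=Q^{-1/2}(\mathrm e(al/Q))_{l=0}^{Q-1}$. These vectors are orthonormal. For $\ell=jd+w\in\Lambda$, define

$$
\mathbf g_{\ell Q+a}=\mathrm e(\phi_j(a))\,\mathbf v_\ell\otimes\mathbf f_a,
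\qquad
\phi_j(a)=\frac{|j|a}{H}+\frac{a|a|}{HQ}.
$$

This defines $\mathbf g_n\in\mathbb C^m$ for $|n|\le n_0=((2J+1)dQ-1)/2$. Each bank now has $dQ=BT$ rows. Call a subset of $[-n_0,n_0]$ *$k$-admissible* if it is a union of $k$ sets of at most $dQ$ consecutive integers.

**Lemma 3.** *If $k\le K$ and $\Sigma$ is $k$-admissible, the first $k$ banks of $[\mathbf g_n]_{n\in\Sigma}$ have bounds $[\alpha,\beta]$. The coordinates $g_i(t)$ of $\sum_n\mathbf g_n\mathrm e(nt/T)$ are real and bounded in modulus by $\Gamma=C_K\sqrt H$.*

**Proof.** For each $a$, the indices $\ell$ with $\ell Q+a\in\Sigma$ form a union of $k$ runs. Lemma 2 and the orthogonality of the $\mathbf f_a$ give the bounds. Since $\phi_{-j}(-a)=-\phi_j(a)$, we have $\mathbf g_{-n}=\overline{\mathbf g_n}$, so the waveforms are real.

By property 3 of Lemma 2,

$$
|g_i(t)|\le C_KQ^{-1/2}\sum_{|j|\le J}\Big|\sum_{|a|\le H^2}\mathrm e(\phi_j(a)+a\theta)\Big|
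$$

for a real $\theta$ depending on $i$ and $t$. Split each inner sum at $a=0$. On each half the phase is quadratic, and its second derivative has modulus $2/(HQ)$. Its first derivative lies in $\theta+[|j|/H,(|j|+1)/H]$.

These intervals tile $\mathbb R/\mathbb Z$, and each is used at most twice. Thus, for each integer $h\ge0$, only $O(1)$ of them have distance from $\mathbb Z$ in $[h/H,(h+1)/H)$. Fact B bounds the corresponding sums by $C\sqrt{HQ}$ when $h=0$, and by $CH/h$ otherwise. Their total is $O(\sqrt{HQ}+H\log H)=O(\sqrt{HQ})$. ∎

### 3.3 Parameter Selection and Stable Recovery

Each bank samples at rate $B$. Let $\mathcal S_k$ denote the sampling map of the first $k$ banks.

**Theorem 1 (Stability at the minimal rate).** *For every $K$ there is a constant $C_K$ with the following property. For all $f_{\rm NYQ}\ge B$ there is a converter, consisting of $K$ banks of rate $B$, such that*

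$$
\frac1{C_K}\,\frac{B}{f_{\rm NYQ}}\,\|x\|^2\ \le\ \|\mathcal S_kx\|^2\ \le\ C_K\,\frac{B}{f_{\rm NYQ}}\,\|x\|^2 \tag{8}
$$

*for every $k\le K$ and every $x\in\mathcal X_k$. It uses sign waveforms with alternation rate $M/T\le C_Kf_{\rm NYQ}$, and it has at most $\exp(C_Kf_{\rm NYQ}/B)$ channels.*

**Proof.** Take $J=K+\lceil f_{\rm NYQ}/B\rceil$ and the parameters (7). Let $M=LHdQ$, where the integer $L\ge2$ will depend only on $K$. Then $n_0<M/2$.

Choose independent signs $\xi_{il}$, for $i\le m$ and $0\le l<M$, with means $g_i(lT/M)/\Gamma$. Let $p_i(t)=\xi_{il}$ on $[lT/M,(l+1)T/M)$. Integration gives

$$
c_{in}=\frac{\delta_n}{M}\sum_l\xi_{il}\,\mathrm e(-nl/M),\qquad
\delta_n=\mathrm e\Big(-\frac n{2M}\Big)\frac{\sin(\pi n/M)}{\pi n/M},
$$

with $\delta_0=1$. For $|n|\le n_0$ we have $2/\pi\le|\delta_n|\le1$. By discrete Fourier inversion, every admissible $\Sigma$ satisfies

$$
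[\mathbf c_n/\delta_n]_{n\in\Sigma}=\Gamma^{-1}[\mathbf g_n]_{n\in\Sigma}+M^{-1/2}\,\Xi F_\Sigma . \tag{9}
$$

Here $\Xi=(\xi_{il}-\mathbb E\xi_{il})$, and $F_\Sigma$ consists of at most $m$ columns of the unitary Fourier matrix of order $M$.

For fixed unit vectors $y$ and $y'$, Hoeffding's inequality for the real and imaginary parts gives

$$
\mathbb P\big(|y^*\Xi F_\Sigma y'|>t\big)\le4\exp(-t^2/4).
$$

Each of the two unit spheres has a $1/4$-net with at most $9^{2m}$ points. The operator norm is at most twice the maximum over these nets. There are at most $(2dQ)^{3K}\le\exp(3m)$ sets that are $K$-admissible. A union bound with $t=8\sqrt m$ therefore yields a choice of signs for which $\|\Xi F_\Sigma\|\le16\sqrt m$ for all of them.

The error term in (9) then has norm at most $16\sqrt{K/(LH)}$, also after rows are deleted. Since $\Gamma=C_K\sqrt H$, we can choose $L$ to make this at most $\alpha/(2\Gamma)$. For every $k$-admissible $\Sigma$, Lemma 3 now shows that the first $k$ banks of $[\mathbf c_n]_{n\in\Sigma}$ have bounds $[\alpha/(\pi\Gamma),\,2\beta/\Gamma]$.

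Let $x\in\mathcal X_k$. The indices contributing to (1) satisfy $|n|\le(Tf_{\rm NYQ}+1)/2\le n_0$. For almost every $f$ they lie in a $k$-admissible set. Integrating the bounds proves (8), because $H$ is comparable to $f_{\rm NYQ}/B$ with constants depending only on $K$. Finally, $M/T=LHB$ and $m=KDr^PQ$, with $P\le2J+3K$. ∎

Take $K=4N$. The total rate is $4NB$, and the condition number on $\mathcal M$ is at most $C_K$. Suppose that the samples of $x\in\mathcal M$ are perturbed by an error of norm at most $\eta$. Any $\hat x\in\mathcal M$ that fits the data to within $\eta$ satisfies

$$
\frac{\|\hat x-x\|}{\|x\|}\le2C_K\,\frac{\eta}{\|\mathcal Sx\|}.
$$

No separation between carriers is assumed, nor any relation between the powers or contents of the transmissions. When the band locations are known, (8) with $k=2N$ gives stable linear reconstruction from half of the channels, at exactly the Landau rate.

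The factor $B/f_{\rm NYQ}$ in (8) cannot be improved. Sign waveforms satisfy $\sum_n\|\mathbf c_n\|^2=m=KBT$, and this energy is shared among about $Tf_{\rm NYQ}$ harmonics in the Nyquist range.

Some dependence on $K$ is also necessary. Suppose that the submatrices for all $K$-admissible sets have bounds $[\alpha',\beta']$, and consider $2K-1$ disjoint groups of $BT$ consecutive columns. The orthogonal complement of the first $K-1$ groups has dimension $BT$. Each of the other $KBT$ columns has a component of norm at least $\alpha'$ in this complement. The squared norms of these components sum to at most $\beta'^2BT$. Hence $\beta'/\alpha'\ge\sqrt K$.

## 4. The Number of Channels

Theorem 1 lets the number of channels grow rapidly. We now keep it fixed and determine the order of the resulting growth exponent, for carriers on a raster.

Let $J\ge2N$ and $(2J+1)B\le f_{\rm NYQ}$. Let $\mathcal M_J\subset\mathcal M$ consist of the signals whose positive frequencies occupy at most $N$ of the slots $[(j-\frac12)B,(j+\frac12)B]$, $1\le j\le J$. In this section $d$ is any odd positive integer, $T=d/B$ and $m=4Nd$, so the rate is again $4NB$. Let $\kappa^*(m,J)$ be the infimum of the condition number on $\mathcal M_J$ over all such converters with sign waveforms. The alternation rate is unrestricted.

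The upper bound uses the nonvanishing determinant property of division algebras, as in space-time coding [21].

**Theorem 2 (Channels versus stability).** *There is an absolute constant $C$ such that*

$$
\tfrac13\,J^{1/m}\ \le\ \kappa^*(m,J)\ \le\ m^{Cm}\,J^{8N^3/m}.
$$

*The lower bound also holds for arbitrary mixing functions and for the larger model $\mathcal M$.*

**Proof.** Let $\psi$ be a real signal of unit energy with spectrum in $\mathcal F_0$. The signals $x_j(t)=\sqrt2\,\psi(t)\cos(2\pi jBt)$ are orthonormal members of $\mathcal M_J$. Their samples are $\mathbf b_j\psi(lT)$, where $\mathbf b_j=\sqrt2\operatorname{Re}\mathbf c_{jd}\in\mathbb R^m$.

Let $\alpha$ and $\beta$ be the infimum and supremum that define $\kappa$. Then $\|\mathbf b_j\|\le\beta$, and $\|\mathbf b_j-\mathbf b_{j'}\|\ge\sqrt2\alpha$ for $j\ne j'$. Comparing volumes gives $J\le(1+\sqrt2\kappa)^m\le(3\kappa)^m$.

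For the upper bound, put $k=2N$ and $h=2d$, so that $m=kh$. Slot $j$ and its mirror image involve the harmonics $\pm(jd+w)$, $|w|\le(d-1)/2$. Let $W_j$ be the real $m\times h$ matrix formed by the real and imaginary parts of the $\mathbf c_{jd+w}$. The columns for these harmonics equal $\sqrt2\,W_j$ times a unitary matrix. By (1), it suffices to bound the singular values of the square matrices $W_S=[W_j]_{j\in S}$, where $|S|=k$.

Linnik's theorem states that each reduced residue class modulo $n\ge2$ contains a prime at most $n^C$. Applying it twice gives a prime $p\equiv1\pmod{2h}$ and a prime $q$ that is a primitive root modulo $p$, with $p,q\le h^C$.

Let $F$ be the subfield of degree $h$ of $\mathbb Q(\mathrm e(1/p))$. It is real and cyclic, and $q$ is inert in it. Let $\sigma$ generate its Galois group, and form the ring

$$
\mathcal O=\bigoplus_{t=0}^{h-1}\mathcal O_F\,u^t,\qquad ua=\sigma(a)u,\quad u^h=q .
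$$

Because $q$ is inert, $\mathbb D=\mathbb Q\mathcal O$ is a division algebra [22]. We represent it by real $h\times h$ matrices. An element of $F$ acts diagonally through its conjugates, and $u$ is a cyclic shift with one entry replaced by $q$. The Gaussian periods form an integral basis of $F$. Thus $\mathcal O$ has a $\mathbb Z$-basis of $h^2$ matrices, each of norm at most $pq$.

The real determinant of a $k\times k$ matrix over $\mathcal O$ is its reduced norm. It is an integer, and it is nonzero when the columns are right linearly independent over $\mathbb D$ [22].

Put $R=\lfloor J^{(k-1)/h^2}\rfloor+1$. Let $\mathcal B\subset\mathcal O$ consist of the elements with coordinates in $\{1,\dots,R\}$, so that $|\mathcal B|>J^{k-1}$. A proper right subspace of $\mathbb D^k$ contains at most $|\mathcal B|^{k-1}$ points of $\mathcal B^k$, since one coordinate is determined by the others. We can therefore choose $W_1,\dots,W_J\in\mathcal B^k$ successively, with every $k$ of them independent. At each step there are at most $J^{k-1}$ proper subspaces to avoid.

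Every $W_S$ has norm at most $\beta_0=kh^2pqR$ and satisfies $|\det W_S|\ge1$. Its smallest singular value is therefore at least $\beta_0^{1-m}$. It follows that

$$
\kappa\le\beta_0^m\le m^{Cm}J^{(k-1)m/h^2}\le m^{Cm}J^{8N^3/m}.
$$

These matrices prescribe finitely many Fourier coefficients of real trigonometric polynomials. Scale the polynomials by a common factor into $[-1,1]$, and round them at random as in Theorem 1. As $M\to\infty$, the relevant coefficients converge in probability to their targets. The same bound therefore holds for the infimum over sign waveforms. ∎

For fixed $N$ and large $J$, choosing $m$ of order $\sqrt{\log J/\log\log J}$ gives

$$
\kappa^*(m,J)\le\exp\big(C_N\sqrt{\log J\,\log\log J}\big).
$$

Thus fewer than logarithmically many channels remove every power of $J$. A bounded condition number, however, requires $m$ to be at least of order $\log J$.

Independent standard Gaussian coefficients do not gain from extra channels in this way. Fix $k-1$ of the matrices $W_j$, and project the others onto the orthogonal complement of their span. This gives $J-k+1$ independent square Gaussian matrices. In each one, the distance from the first column to the span of the others is the modulus of a standard normal variable. The smallest of these distances is typically of order $1/J$. Hence $\kappa$ is typically at least of order $J$, for every $m$.

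## 5. Conclusions

The converter of [1] can sample stably at the rate required for uniqueness, for arbitrary carriers and with a condition number independent of the Nyquist rate. The logarithmic lower bound of compressive sampling constrains the number of channels, but it forces no increase in their total rate. For carriers on a raster, the best growth exponent with $m$ channels has order $1/m$.

Theorem 1 is an existence result. We have not obtained a useful estimate of its constant or an efficient decoder, and it uses exponentially many channels in $f_{\rm NYQ}/B$. It remains open how few channels permit a bounded condition number, and whether the upper bound of Theorem 2 holds for arbitrary carriers.
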